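# On the gates of a quantum coherent feedback network of cavity-mediated qubits with arbitrary frequencies and couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ qubits sharing a cavity whose output is fed back through a phase shifter and a beamsplitter, and ask which gates can be performed by adjusting only the loop. The qubit frequencies and the nonzero couplings are fixed but arbitrary. The rotating-wave approximation is assumed, and internal losses and loop delay are neglected. First, for a fully reflecting beamsplitter and a phase switched between two values, we determine exactly the set of propagators at every sufficiently large time, on each subspace of bounded excitation number. Apart from free evolution it is a product of special unitary groups, and we list all cases in which two invariant blocks are locked together. Second, with two photons in the cavity, every gate that conserves the excitation number and commutes with exchanges of identical qubits is realized exactly, and the photons are returned. One photon suffices if no two qubits are identical, but not in general. Finally, any gate realized with one cavity photon can be driven, to any accuracy, by a sufficiently short travelling single-photon pulse. We give no upper bound on the gate time.

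**Keywords.** quantum coherent feedback network, Tavis–Cummings model, controllability, dark state, single-photon state

## 1 Introduction

A cavity can mediate interactions between distant qubits, as has been demonstrated for double quantum dots [1]. Dong, Cui and Zhang [2] placed such a two-qubit device in a coherent feedback loop and, with two-qubit gates in mind, designed a single-photon pulse that inverts one qubit. Their Theorem 3, stated for mutual resonance, requires the other qubit to be decoupled from the cavity. The obstacle is a dark state, and no setting of the loop removes it. More generally, the linear single-excitation model of $N$ qubits is controllable exactly when their frequencies are distinct [3, Lemma 4.1].

This suggests a question. If no qubit can be decoupled, retuned or driven, which gates can the feedback loop alone produce? The linear model cannot decide this, because a second photon can reach states that are dark to a single one [4, 5].

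When the loop is sealed, its phase shifts the cavity frequency, and the network becomes a Tavis–Cummings system with one global control. Keyl, Zeier and Schulte-Herbrüggen [6] treated atoms with individual controls, and identical atoms in the symmetric subspace. The closest results are those of Deliyannis and Marvian for identical qubits. They determined the full group of realizable unitaries [7] and discovered an accidental symmetry that locks certain sectors together [8]. They also proved that one photon, returned at the end, gives every permutation-invariant, excitation-conserving gate [7, 9]. Unequal couplings are known to help in other settings, such as a driven central spin [10] or qubits under a common classical drive [11].

For identical qubits the invariant blocks are chains of at most $N+1$ states. For unequal qubits they contain up to $2^N$ states, and the control is highly degenerate on them. To our knowledge this case has not been solved. We solve it for all parameter values, in three steps.

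Firstly, Theorem 1 gives the exact set of propagators of the sealed network at large times and bounded excitation number. It recovers the block structure found in [7, 8], and shows that there is exactly one further mechanism that locks blocks together. The key is a commutator identity with positive coefficients (Lemma 4). It produces a rank-one operator on every block, with no exceptional parameter values.

Secondly, Theorem 2 shows that two cavity photons always give every gate allowed by excitation conservation and exchange symmetry. If no two qubits are identical, one photon gives every excitation-conserving gate, even when all frequencies coincide. An eight-qubit example shows that the one-photon theorem of [7, 9] does not extend to arbitrary couplings, so the number two is optimal.

Finally, Theorem 3 replaces a single cavity photon by a short travelling one, with an explicit error bound.

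Section 2 recalls two facts from Lie theory, and Section 3 describes the network. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes.

## 2 Preliminaries

*Notation.* The cavity has annihilation operator $a$, number operator $\hat n=a^\dagger a$ and Fock states $|n\rangle$. Qubit $p$ has states $|g\rangle,|e\rangle$ and operators $\sigma_{+,p}=|e\rangle\langle g|=\sigma_{-,p}^\dagger$. The number of excited qubits is $N_e=\sum_p\sigma_{+,p}\sigma_{-,p}$. We write $\mathrm{ad}_XY=[X,Y]$.

Both lemmas of this section are classical. Short proofs are included for convenience.

### 2.1 Switching between two generators

**Lemma 1.** *Let $\mathcal C$ be a compact connected Lie group with Lie algebra $\mathfrak c$, and suppose that $(1,A_1)$ and $(1,A_2)$ generate $\mathbb R\oplus\mathfrak c$. There is $T_0$ such that, for each $T\ge T_0$, every element of $\mathcal C$ is a finite product of factors $e^{tA_1}$ and $e^{tA_2}$ whose times are nonnegative and sum to $T$.*

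**Proof.** The pairs (total time, product) form a semigroup in $\mathbb R\times\mathcal C$. By the accessibility theorem [12], the semigroup of nonnegative-time exponentials of a Lie generating set has nonempty interior. So it contains a nonempty open set $(t_1,t_2)\times O$, and hence $(st_1,st_2)\times O^s$ for all integers $s\ge1$. By compactness some power of $O$ contains the identity. By connectedness and compactness, $O^s=\mathcal C$ for all large $s$. For large $s$, consecutive intervals $(st_1,st_2)$ overlap. $\square$

### 2.2 Operators of rank one

**Lemma 2** (Cartan; see [13])**.** *Let $\mathfrak a\subset\mathfrak{sl}(W)$ be a complex semisimple Lie algebra acting irreducibly on a finite-dimensional space $W$. If $\mathfrak a$ contains an operator of rank one, then $\mathfrak a$ is $\mathfrak{sl}(W)$ or a symplectic algebra $\mathfrak{sp}(W)$.*

**Proof.** The rank-one elements form a nonempty closed invariant subvariety of the projective space of $\mathfrak a$. By Borel's fixed point theorem, one of them is an eigenvector of a Borel subgroup. Its weight is the highest root of a simple ideal. It also equals $\lambda+\lambda^*$, the sum of the highest weights of $W$ and $W^*$. Since $\lambda$ is nonzero on every simple ideal, $\mathfrak a$ is simple. The highest root is a fundamental weight except in types $A_s$ and $C_s$, where it is $\omega_1+\omega_s$ and $2\omega_1$. Thus $W$ is the standard module of one of these types, or its dual. $\square$

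## 3 Coherent feedback network

### 3.1 The model

The plant is that of [2], with $N\ge2$ qubits. Its $(S,L,H)$ parameters are $(1,\sqrt\kappa\,a,H_{\rm sys})$, where

$$H_{\rm sys}=\delta_c\,\hat n+D+E+F,\qquad D=\sum_{p=1}^N\delta_p\sigma_{+,p}\sigma_{-,p},\qquad E=F^\dagger=a\sum_{p=1}^N\Gamma_p\sigma_{+,p}.\tag{1}$$

The detunings $\delta_c,\delta_p$ are real. The couplings are nonzero, and by rephasing the excited states we take $\Gamma_p>0$.

We insert a phase shifter into the loop of [2]. The plant has input $b_1$ and output $b_2=b_1+\sqrt\kappa\,a$. The network has input $b_0$ and output $b_3$, and

$$b_3=\mu b_0+\sqrt{1-\mu^2}\,e^{i\phi}b_2,\qquad b_1=\sqrt{1-\mu^2}\,b_0-\mu e^{i\phi}b_2 .$$

Here $0\le\mu\le1$ and $z=\mu e^{i\phi}\ne-1$. Eliminating $b_1$ and $b_2$ at zero delay [14] gives

$$(S,L,H)=\left(\frac{\mu+e^{i\phi}}{1+z},\ \ \frac{e^{i\phi}\sqrt{\kappa(1-\mu^2)}}{1+z}\,a,\ \ H_{\rm sys}-\frac{\kappa\mu\sin\phi}{|1+z|^2}\,\hat n\right).\tag{2}$$

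The network of [2] has $\phi=0$ and $\mu<1$. We call the network *sealed* when $\mu=1$. Then $L=0$, and the Hamiltonian is

$$H(u)=D+E+F+u\,\hat n,\qquad u=\delta_c-\frac\kappa2\tan\frac\phi2 .\tag{3}$$

Fix any two distinct phases in $(-\pi,\pi)$, giving values $u_1\neq u_2$. A *control* is a function $[0,T]\to\{u_1,u_2\}$ with finitely many switches, and $\mathcal U_T$ denotes its propagator. Since $\hat n+N_e$ is conserved, we work on the finite-dimensional space $\mathcal H_q$ on which $\hat n+N_e\le q$. The cutoff $q$ is arbitrary.

### 3.2 Invariant blocks

Two qubits are *identical* if they have the same pair $(\delta_p,\Gamma_p)$. Suppose there are $r$ types of qubits, represented by qubits $1,\dots,r$, and that $N_j$ qubits have type $j$. Let $J_j^\pm$ be the sum of $\sigma_{\pm,p}$ over type $j$, and put

$$R^\pm=\sum_j\Gamma_jJ_j^\pm,\qquad R^\pm_\delta=\sum_{j:\,\delta_j=\delta}\Gamma_jJ_j^\pm,\qquad Z=[R^+,R^-].$$

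Then $E=aR^+$, $[D,Z]=0$, and

$$[D,J_j^+]=\delta_jJ_j^+,\qquad [Z,J_j^+]=2\Gamma_j^2J_j^+ .\tag{4}$$

The qubit space is a sum of *multiplets* $V(\ell)=\bigotimes_j\mathbb C^{\ell_j+1}$, in which type $j$ has total spin $\ell_j/2$. Here $0\le\ell_j\le N_j$ and $\ell_j\equiv N_j \pmod 2$. All our operators act in the same way on repeated copies of a multiplet, so we identify the copies.

Type $j$ is *active* if $\ell_j>0$. Put $|\ell|=\sum_j\ell_j$ and $\Omega^2=\sum_j\ell_j\Gamma_j^2$. Let $K_j$, with eigenvalues $0,\dots,\ell_j$, count the steps above the bottom of the $j$th spin ladder. On $V(\ell)$,

$$Z=2\sum_j\Gamma_j^2K_j-\Omega^2,\qquad D=d_\ell+\sum_j\delta_jK_j,$$

where $d_\ell$ is a constant. Let $V_k\subset V(\ell)$ be the subspace on which $\sum_jK_j=k$.

For $|\ell|\ge1$ and $m\ge1$, define the *block* $W(\ell,m)$, of *height* $M=\min(m,|\ell|)$, by

$$W(\ell,m)=\bigoplus_{k=0}^MW_k,\qquad W_k=\begin{cases}V_k\otimes|m-k\rangle,&k<m,\\[2pt] \big(\sum_\delta R_\delta^+V_{m-1}\big)\otimes|0\rangle,&k=m.\end{cases}\tag{5}$$

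It is invariant under $D,E,F,\hat n$. The *levels* $W_k$ are nonzero and are the eigenspaces of $\hat n$ in the block. The level $W_0$ is spanned by one unit vector $v_0$.

The orthogonal complement of all blocks will be called the *idle space*. It is spanned by two kinds of vectors: those of the multiplet $\ell=0$, if it occurs, with any photon number; and the vectors $\psi\otimes|0\rangle$ with $\psi$ in the *dark space*

$$\mathcal D=\bigcap_\delta\ker R_\delta^- .$$

Both $E$ and $F$ vanish on the idle space.

## 4 The propagators of the sealed network

Let $\mathfrak g$ be the complex Lie algebra generated by $H(u_1)$ and $H(u_2)$ on $\mathcal H_q$. It contains $\hat n$. The operators $E,D,F$ are eigenvectors of $\mathrm{ad}_{\hat n}$ with eigenvalues $-1,0,1$, so $\mathfrak g$ is also the algebra generated by $D,E,F,\hat n$.

Since $\mathfrak g$ is closed under adjoints, $\mathfrak g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple and $\mathfrak z$ is the centre. Both summands are closed under adjoints. Write $X=X_{\mathfrak s}+X_{\mathfrak z}$ accordingly. Note that $E,F\in\mathfrak s$ and that $\mathfrak s$ vanishes on the idle space. We will use the element

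$$h=[E,F]=(\hat n+1)R^+R^--\hat nR^-R^+=R^+R^-+\hat nZ.\tag{6}$$

### 4.1 A single block

**Lemma 3.** *The algebra $\mathfrak s$ acts irreducibly on each block, and $\mathfrak z$ acts on it by scalars.*

**Proof.** Take a $\mathfrak g$-invariant subspace of $W=W(\ell,m)$. Its orthogonal complement in $W$ is also invariant, and both split into eigenspaces of $\hat n$. Hence one of them contains $v_0$. Write that one as $\bigoplus_kC_k\otimes|m-k\rangle$. We show that it equals $W$.

For $k\le m-1$, invariance under $E$ and $F$ gives $R^+C_k\subset C_{k+1}$ and $R^-C_{k+1}\subset C_k$. Therefore $Z$ preserves $C_k$ for $k\le m-1$. The operator $D$ preserves every $C_k$.

The pairs $(\delta_j,2\Gamma_j^2)$ are distinct. By (4) and polynomial interpolation, each $J_j^+$ is a polynomial in $\mathrm{ad}_D$ and $\mathrm{ad}_Z$ applied to $R^+$. Thus $J_j^+C_k\subset C_{k+1}$ whenever $k+1\le m-1$. Starting from $C_0=V_0$, we obtain $C_k=V_k$ for all $k\le m-1$.

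Similarly, $R_\delta^+$ is a polynomial in $\mathrm{ad}_D$ alone applied to $R^+$, so $C_m\supset R_\delta^+V_{m-1}$. Hence $\mathfrak g$ acts irreducibly on $W$, and Schur's lemma gives both assertions. $\square$

The next lemma is the main step.

**Lemma 4.** *For each block, some element of $\mathfrak s$ acts on it with rank one.*

**Proof.** The operators $x_j=aJ_j^+$ commute with one another, and $E=\sum_j\Gamma_jx_j$. Put $E_3=\sum_j\Gamma_j^3x_j$. We have $[E,R^+R^-]=EZ$, $[E,\hat n]=E$ and $[E,Z]=-2E_3$. So (6) gives

$$Y:=[E,h]=2EZ-2\hat nE_3\in\mathfrak s .$$

Using $[Z,x_j]=2\Gamma_j^2x_j$ and $[\hat n,x_j]=-x_j$, we find

$$[Y,x_j]=x_j\sum_{l=1}^r\big(4\Gamma_j^2\Gamma_l+2\Gamma_l^3\big)x_l .\tag{7}$$

Every coefficient in (7) is positive, and $\mathrm{ad}_Y$ is a derivation. By induction on $d$,

$$P_d:=\mathrm{ad}_Y^{\,d-1}E=\sum_{\nu_1+\dots+\nu_r=d}c_\nu\,x_1^{\nu_1}\cdots x_r^{\nu_r}\in\mathfrak s,\qquad\text{with all }c_\nu>0 .$$

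Let the block have height $M$. The operator $P_M$ raises the level by $M$, so it annihilates $W_1,\dots,W_M$. Different monomials map $v_0$ to orthogonal vectors. Since $M\le m$, such a vector is nonzero whenever $\nu_j\le\ell_j$ for all $j$. Since $M\le|\ell|$, at least one monomial of degree $M$ meets this condition. Hence $P_Mv_0\ne0$, and $P_M$ has rank one on the block. $\square$

To exclude the symplectic case of Lemma 2, we compare the two ends of a block. At the bottom,

$$hv_0=-\beta_0v_0,\qquad\beta_0=\|Ev_0\|^2=m\Omega^2 .$$

If the top level is spanned by one unit vector $v_M$, then $hv_M=\beta_Mv_M$ with $\beta_M=\|Fv_M\|^2$.

**Lemma 5.** *(a) Suppose $M\ge2$ and $\dim W_M=1$. Then $m\ge|\ell|$ or only one type is active. In both cases $\beta_M<\beta_0$.*

*(b) If two blocks, possibly equal, are dual to each other as $\mathfrak s$-modules, then they have dimension two.*

**Proof.** (a) If $m\ge|\ell|$, then $W_M=V_{|\ell|}\otimes|m-M\rangle$ is one-dimensional, and

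$$\beta_M=(m-M+1)\Omega^2=\beta_0-(M-1)\Omega^2.\tag{8}$$

If only type $j$ is active, each level is spanned by a unit vector $v_k$. With $\bar M=\max(m,\ell_j)$,

$$\|Ev_k\|^2=\Gamma_j^2(k+1)(\ell_j-k)(m-k)=\Gamma_j^2(k+1)(M-k)(\bar M-k).\tag{9}$$

So $\beta_M=\Gamma_j^2M(\bar M-M+1)<\Gamma_j^2M\bar M=\beta_0$.

It remains to rule out $2\le m<|\ell|$ with two or more active types. In that case $V_{m-1}$ and $V_m$ both have dimension at least two. The operators $R^+$ and $\sum_j\Gamma_j^{-1}J_j^-$ generate a copy of $\mathfrak{sl}_2$ whose weight spaces are the $V_k$. Hence $R^+:V_{m-1}\to V_m$ is injective or surjective, and $\dim W_M\ge2$.

(b) Let $W$ and $W'$ be dual. Their levels are the eigenspaces of $\hat n_{\mathfrak s}$, and duality changes the sign of eigenvalues. So the heights agree, and $W_k$ is paired with $W'_{M-k}$. In particular both top levels are one-dimensional. Comparing the eigenvalues of $h$ gives $\beta_0=\beta'_M$ and $\beta_0'=\beta_M$. If $M\ge2$, part (a) yields

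$$\beta_0=\beta_M'<\beta_0'=\beta_M<\beta_0,$$

a contradiction. Hence $M=1$ and the dimension is two. $\square$

**Corollary 1.** *On every block $W$, the algebra $\mathfrak s$ acts as $\mathfrak{sl}(W)$.*

**Proof.** By Lemmas 2–4 it acts as $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W)$. In the second case $W$ is self-dual, so $\dim W=2$ by Lemma 5, and the two algebras coincide. $\square$

### 4.2 Blocks that are locked together

Call two blocks *twins* if a unitary map between them intertwines $E$ and $F$, and intertwines $D$ and $\hat n$ up to additive constants. By Lemma 3 this map is unique up to a phase. Define

$$\rho_\delta(\ell,m)=m\sum_{j:\,\delta_j=\delta}\ell_j\Gamma_j^2 .$$

**Lemma 6.** *Distinct blocks $W(\ell,m)$ and $W(\ell',m')$ are twins if and only if at least one of the following holds.*

- **(T1)** *Both have height one, and $\rho_\delta(\ell,m)=\rho_\delta(\ell',m')$ for all $\delta$.*
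- **(T2)** *The same single type $j$ is active in both, and $(\ell_j',m')=(m,\ell_j)$.*

**Proof.** The vector $aR_\delta^+v_0$ is the component of $Ev_0$ on which $D-d_\ell=\delta$. Its squared norm is $\rho_\delta$. At height one, the nonzero vectors of this form are an orthogonal basis of $W_1$. Hence (T1) is sufficient. Condition (T2) is sufficient because (9) is symmetric in $\ell_j$ and $m$.

Conversely, a twin map preserves levels, and we may assume that it sends $v_0$ to $v_0'$. Twins therefore share $M$, the dimensions of the levels, the numbers $\rho_\delta$ and $\beta_0$, and $\beta_M$ when it is defined. If $M=1$, this gives (T1). Let $M\ge2$. Then $\dim W_1$ is the number of active types, so this number is the same for both blocks.

Suppose one type is active in each. The cases $k=0,1$ of (9) determine $\Gamma_j^2\bar M$ and $\Gamma_j^2(\bar M-1)$, hence $\Gamma_j$ and $\bar M$. The numbers $\rho_\delta$ determine $\delta_j$. So the active type and the unordered pair $\{\ell_j,m\}$ agree, which gives (T2).

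Suppose at least two types are active. If $\dim W_M\ge2$, then $m<|\ell|$, so $m=M$. If $\dim W_M=1$, Lemma 5(a) and (8) give $m=(M-1)\beta_0/(\beta_0-\beta_M)$. In both cases $m=m'$, and then $\Omega=\Omega'$ because $\beta_0=m\Omega^2$.

The level $W_1$ has an orthonormal basis $f_j=x_jv_0/\sqrt{m\ell_j}$, indexed by the active types. Put $w=Ev_0/\sqrt m=\sum_j\sqrt{\ell_j}\,\Gamma_jf_j$, and define $\Lambda f_j=\Gamma_j^2f_j$. By (6),

$$h|_{W_1}=|w\rangle\langle w|+(m-1)(2\Lambda-\Omega^2).$$

The twin map sends $w$ to $w'$, so it intertwines $\Lambda$ as well as $D-d_\ell$. The joint eigenvalues $(\Gamma_j^2,\delta_j)$ identify the active types, and the weights $|\langle f_j,w\rangle|^2=\ell_j\Gamma_j^2$ give $\ell=\ell'$. So the blocks are not distinct. $\square$

### 4.3 The set of propagators

Let $\mathcal G_q$ be the group of unitaries on $\mathcal H_q$ that are the identity on the idle space, preserve each block with determinant one, and act in the same way on twins. Thus

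$$\mathcal G_q\cong\prod_W\mathrm{SU}(W),$$

with one factor for each twin class of blocks in $\mathcal H_q$. The classes are listed by Lemma 6.

**Theorem 1.** *Let the detunings, the positive couplings and the cutoff $q$ be arbitrary. Every propagator of the sealed network on $\mathcal H_q$ has the form*

$$\mathcal U_T=e^{-i(TD+\theta\hat n)}X,\qquad\theta\in\mathbb R,\quad X\in\mathcal G_q.\tag{10}$$

*Conversely, there is $T_0$, depending on these parameters and on $u_1,u_2$, such that for each $T\ge T_0$ every operator (10) is the propagator of a control of duration $T$.*

**Proof.** By Corollary 1, exactly one simple ideal of $\mathfrak s$ acts nontrivially on any given block $W$, and it is isomorphic to $\mathfrak{sl}(W)$. Every simple ideal acts nontrivially on some block, since $\mathfrak s$ vanishes on the idle space.

Suppose two blocks belong to the same ideal $\mathfrak{sl}_d$. Both are irreducible modules of dimension $d$, so they are isomorphic or dual. If they are dual, then $d=2$ by Lemma 5(b), and they are again isomorphic. As $\mathfrak s$ is closed under adjoints, Schur's lemma lets us take the isomorphism to be unitary. It intertwines $E,F,D_{\mathfrak s},\hat n_{\mathfrak s}$, so the blocks are twins.

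Conversely, a twin map intertwines all nested commutators of $D,E,F,\hat n$, and these span $\mathfrak s$. Hence the simple ideals correspond exactly to the twin classes. The skew-Hermitian part $\mathfrak k$ of $\mathfrak s$ is therefore the Lie algebra of $\mathcal G_q$.

The periodic group $e^{-i\theta\hat n}$ normalizes $\mathcal G_q$. So $\mathcal C=\{e^{-i\theta\hat n}X:\theta\in\mathbb R,\ X\in\mathcal G_q\}$ is a compact connected group, with Lie algebra $\mathfrak c=\mathfrak k+i\mathbb R\hat n$. For $s=1,2$ put

$$A_s=-i\big(H(u_s)-D_{\mathfrak z}\big)=-i\big(D_{\mathfrak s}+E+F+u_s\hat n\big)\in\mathfrak c .$$

Since $D_{\mathfrak z}$ is central, $\mathcal U_T$ is $e^{-iTD_{\mathfrak z}}$ times a product of exponentials of $A_1$ and $A_2$. Also $e^{-iTD_{\mathfrak z}}\mathcal C=e^{-iTD}\mathcal C$, because $e^{-iTD_{\mathfrak s}}\in\mathcal G_q$. This proves (10).

The nested commutators of $(1,A_1)$ and $(1,A_2)$ span $0\oplus\mathfrak k$. The difference of the two generators adds $(0,i\hat n)$, and either generator then adds the time direction. Lemma 1 now gives the converse. $\square$

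**Remark 1.** Condition (T2) is the accidental symmetry of Deliyannis and Marvian [8]. For identical qubits (T1) adds nothing to it, but with several types (T1) produces further coincidences. If no two qubits are identical, the only multiplet is $\ell=(1,\dots,1)$ and there are no twins. In that case each sector with $m\ge N$ excitations carries its own independent copy of $\mathrm{SU}(2^N)$.

## 5 The realizable gates

### 5.1 The number of photons required

A unitary $U$ on the qubits is *realized with $n$ photons* if some control and some phase $\alpha$ give

$$\mathcal U_T(\psi\otimes|n\rangle)=e^{i\alpha}(U\psi)\otimes|n\rangle\qquad\text{for all }\psi .$$

Such a gate commutes with $N_e$ and with all exchanges of identical qubits. Call any unitary with these two properties *admissible*. By Schur–Weyl duality, an admissible gate is an arbitrary choice of one unitary on each space $V_k\subset V(\ell)$.

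**Theorem 2.** *Consider the sealed network with arbitrary detunings and positive couplings. Let $T\ge T_0$, where $T_0$ is given by Theorem 1 for $q=N+n$.*

*(a) If $n\ge2$, every admissible gate is realized with $n$ photons in time $T$.*

*(b) The same holds for $n=1$ if no two distinct blocks with $m\le2$ satisfy (T1). This covers the case of no identical qubits and the case of all qubits identical. For some network with $N=8$, an admissible gate cannot be realized with one photon in any time.*

*(c) Suppose no two qubits are identical and $n=0$. An admissible gate is realized in time $T$ if and only if it agrees with $e^{-iTD}$ on the dark space $\mathcal D$, up to one overall phase. All admissible gates are realized if and only if the qubit frequencies are pairwise distinct.*

**Proof.** Let $n\ge1$ and let $U$ be admissible. Then $\tilde U=e^{i\alpha}e^{iTD}U$ is admissible too. If the multiplet $\ell=0$ occurs, $\tilde U$ is a scalar on it, and we choose $\alpha$ to make that scalar one. By Theorem 1 with $\theta=0$, it suffices to find $X\in\mathcal G_q$ that acts as $\tilde U\otimes I$ on the $n$-photon states.

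For $|\ell|\ge1$, the space $V_k\otimes|n\rangle$ is level $k$ of $W(\ell,k+n)$. Call these blocks *occupied*. On an occupied block $W(\ell,m)$, the operator $X$ is prescribed only on level $m-n$. It is enough to check that, in each twin class, the prescriptions concern different levels and leave some level free. A phase on the free level then makes the determinant one.

First, no two distinct occupied blocks satisfy (T1). For $n=1$ this is the hypothesis, since occupied blocks of height one have $m\le2$. For $n\ge2$, an occupied block of height one has $|\ell|=1$. The parity conditions allow at most one such $\ell$, and $\rho_\delta$ then determines $m$. So a twin class of height one has at most one prescribed level out of two.

Next, a twin class of height at least two has at least three levels. By Lemma 6 it consists of one block or of one pair (T2). In such a pair $m\ne m'$, so the prescribed levels differ, and a level remains free. This proves (a) and the first sentence of (b).

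If no two qubits are identical, there are no twins. If all are identical, the blocks of height one with $m\le2$ are $W(\ell,1)$, with $\rho=\ell\,\Gamma_1^2$, and possibly $W(1,2)$, with $\rho=2\Gamma_1^2$. These values are distinct, because $\ell=1$ and $\ell=2$ cannot both occur.

For the counterexample, take eight qubits of equal frequency with couplings

$$1,\ 1,\ 7,\ 7,\ 5,\ 5,\ 5,\ 5 .$$

Let $\ell=(2,2,0)$ and $\ell'=(0,0,4)$. Since $2\cdot1^2+2\cdot7^2=4\cdot5^2$, the blocks $W(\ell,1)$ and $W(\ell',1)$ satisfy (T1). Their bottom vectors both have one photon and two excited qubits, so $D$ and $\hat n$ take the same values on them. By (10),

$$\langle v_0,\mathcal U_Tv_0\rangle=\langle v_0',\mathcal U_Tv_0'\rangle$$

for every control. The admissible gate equal to $-1$ on $V(\ell)$ and to $1$ on the other multiplets therefore cannot be realized with one photon, even approximately.

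(c) We have $V_0\subset\mathcal D$. For $k\ge1$, the space $V_k\otimes|0\rangle$ is the orthogonal sum of its dark part and the top level of $W(\ell,k)$. By (10), the stated condition is necessary at any time. If it holds, choose $\alpha$ so that $\tilde U$ is the identity on $\mathcal D$. Then $\tilde U\otimes I$ preserves each of these top levels. There are no twins, so it extends to an element of $\mathcal G_q$, with the determinants corrected on the levels $W_0$.

If the frequencies are distinct, $\mathcal D=V_0$ and the condition is empty. If $\delta_p=\delta_{p'}$ with $p\ne p'$, then $(\Gamma_{p'}\sigma_{+,p}-\Gamma_p\sigma_{+,p'})|g\cdots g\rangle$ is a dark eigenvector of $D$. It is then an eigenvector of every realized gate, so some admissible gates are missing. $\square$

When no two qubits are identical, the photon number need not be known.

**Corollary 2.** *Suppose no two qubits are identical, $U$ commutes with $N_e$, and $n\ge1$. There are a control and a phase $\alpha$ such that $\mathcal U_T(\psi\otimes\chi)=e^{i\alpha}(U\psi)\otimes\chi$ for all $\psi$ and all $\chi\in\mathrm{span}\{|1\rangle,\dots,|n\rangle\}$.*

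**Proof.** Take $q=N+n$ and $T\ge T_0$, and choose $\alpha$ so that $\tilde U=e^{i\alpha}e^{iTD}U$ has determinant one. On blocks with $m>N$ put $X=\tilde U\otimes I$, whose determinant there is $\det\tilde U=1$. On blocks with $m\le N$ put $X=\tilde U\otimes I$ on the levels $k<m$, and correct the determinant on the zero-photon level. Then $X\in\mathcal G_q$, and Theorem 1 applies with $\theta=0$. $\square$

### 5.2 The two-qubit network

For $N=2$, the detuning regimes compared in [2] behave as follows, for $q\ge2$.

| Parameters | $\mathcal G_q$ | Photons needed for all excitation-conserving gates |
|---|---|---|
| $\delta_1\ne\delta_2$, such as red+blue detunings | $\mathrm{SU}(3)\times\mathrm{SU}(4)^{q-1}$ | none |
| $\delta_1=\delta_2$, $\Gamma_1\ne\Gamma_2$ | $\mathrm{SU}(2)\times\mathrm{SU}(4)^{q-1}$ | one |
| $\delta_1=\delta_2$, $\Gamma_1=\Gamma_2$ | $\mathrm{SU}(2)\times\mathrm{SU}(3)^{q-1}$ | no number suffices, by exchange symmetry |

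The gates in the first two rows include iSWAP, controlled-Z and $z$-rotations of either qubit alone.

**Remark 2.** Consider the second row. The state $|gg\rangle\otimes|1\rangle$ stays in a two-dimensional block, where qubit 1 is excited with probability at most $\Gamma_1^2/(\Gamma_1^2+\Gamma_2^2)$. This is the obstruction behind the decoupling condition of [2, Theorem 3]. However, $|gg\rangle\otimes|2\rangle$ and $|eg\rangle\otimes|1\rangle$ lie in the same block. By Theorem 1, two cavity photons and a switched loop phase invert qubit 1 exactly while qubit 2 remains coupled.

**Remark 3.** The time $T_0$ must diverge as two distinct qubits become identical. Let $\Pi$ exchange qubits $p$ and $p'$. Duhamel's formula on $\mathcal H_q$ gives

$$\|\mathcal U_T-\Pi\,\mathcal U_T\Pi\|\le T\big(|\delta_p-\delta_{p'}|+2\sqrt q\,|\Gamma_p-\Gamma_{p'}|\big).$$

So a fixed gate that does not commute with $\Pi$ needs a time at least proportional to the inverse mismatch.

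## 6 Gates driven by a travelling photon

We now open the loop, so that the photon arrives through $b_0$ and leaves through $b_3$. Write $|1_\xi\rangle$ for the single-photon field state with normalized pulse shape $\xi$. Let $c$ be the norm of $H_{\rm sys}$ on $\mathcal H_{N+1}$. For a bandwidth $\gamma>\max(c,\kappa)$, put $\tau=(2/\gamma)\ln(\gamma/c)$.

The *open setting* is $\phi=\pi$, $\mu=(\gamma-\kappa)/(\gamma+\kappa)$. For it, (2) becomes $(-1,-\sqrt\gamma\,a,H_{\rm sys})$.

**Theorem 3.** *Suppose a control of duration $T$ realizes $U$ with one photon. Use the open setting on $[-\tau,0]$, this control on $[0,T]$, and the open setting on $[T,T+\tau]$. Let $\xi\propto e^{\gamma t/2}$ be supported on $[-\tau,0]$, and let $\eta\propto e^{-\gamma t/2}$ be supported on $[T,T+\tau]$. There is a phase $\alpha$ such that, for every unit vector $\psi$, the initial state $\psi\otimes|0\rangle\otimes|1_\xi\rangle$ evolves into a state $\Psi$ with*

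$$\big\|\Psi-e^{i\alpha}(U\psi)\otimes|0\rangle\otimes|1_\eta\rangle\big\|\le\frac c\gamma\Big(4\ln\frac\gamma c+2\sqrt2\Big).$$

*If no two qubits are identical, this applies to every excitation-conserving gate.*

**Proof.** The total number of excitations in the qubits, cavity and field is conserved and is at most $N+1$. By Duhamel's formula, deleting $H_{\rm sys}$ during one open interval changes the propagator on this subspace by at most $c\tau$.

Without $H_{\rm sys}$ the qubits are inert, and the one-photon amplitude $y$ of the cavity satisfies

$$\dot y=-\frac\gamma2y-\sqrt\gamma\,\xi,\qquad y(-\tau)=0 .$$

Hence $|y(0)|=\sqrt{1-e^{-\gamma\tau}}$. Up to a fixed phase, the distance of the resulting state from $\psi\otimes|1\rangle\otimes|\mathrm{vac}\rangle$ is

$$\big(2-2\sqrt{1-e^{-\gamma\tau}}\big)^{1/2}\le\sqrt2\,e^{-\gamma\tau/2}.$$

The sealed stage is unitary. It maps $\psi\otimes|1\rangle\otimes|\mathrm{vac}\rangle$ exactly to $(U\psi)\otimes|1\rangle\otimes|\mathrm{vac}\rangle$, up to a phase independent of $\psi$.

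In the last stage, again without $H_{\rm sys}$, the cavity photon is emitted into the mode $\eta$ with an amplitude of modulus $\sqrt{1-e^{-\gamma\tau}}$. This contributes the same error as the capture. The total error is at most $2c\tau+2\sqrt2\,e^{-\gamma\tau/2}$, which is the stated bound. The last assertion follows from Theorem 2(b). $\square$

**Remark 4.** For approximate gates the beamsplitter need not be fully reflecting. Keep the same phases on $[0,T]$ and let $\mu\uparrow1$. By (2), $L\to0$ and $H\to H(u)$, so the evolution conditioned on no emission converges to the unitary $\mathcal U_T$. The emission probability therefore tends to zero. Thus any prescribed accuracy is also reached with $\mu<1$ throughout, which is the range used in [2].

## 7 Conclusion

In the lossless, delay-free rotating-wave model, we have determined what the phase of a sealed feedback loop can do to $N$ cavity-mediated qubits, for all frequencies and all nonzero couplings. At bounded excitation number and large times, the only restrictions beyond the evident symmetries are the idle space, the determinants of the blocks, and the coincidences (T1) and (T2). With two photons in the cavity, none of these prevents an admissible gate. If no two qubits are identical, one photon suffices, and a travelling photon gives arbitrarily small error. The proofs do not provide switching sequences or upper bounds on their duration. Such bounds would be needed to assess these gates in the presence of loss.
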